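# A Sharp Memory Threshold for Accurate Feature Selection with Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only $q$ features fit in memory, random subspace methods cannot detect relevant variables of degree $q$ or more. We ask how much accuracy these variables can be worth. We answer in the infinite sample setting for independent features, the $i$-th of which differs from its most frequent value with probability $\delta_i\le 1/2$. The worst-case increase in Bayes error falls from $1/2$ to $0$ as $q$ crosses $\sum_i\delta_i(3-2\delta_i)$, and we determine the Gaussian profile of this transition. For sparse features, the memory needed is thus three times the average number of non-zero relevant features, however many features are relevant. The same threshold governs $L^1$ polynomial approximation on the biased cube, and the passage from $q$-wise independence to independence in total variation.

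## 1 Motivation

Random subspace ensembles [1] can select features from data that do not fit in memory, since each tree sees only $q$ of the $p$ inputs. Sutera et al. [2] analysed this method and a sequential variant in the infinite sample setting. With totally randomized trees, all $r$ relevant variables are found when $r\le q$. When $r>q$, their guarantee covers only variables of low degree, those whose effect appears after conditioning on few others. Degrees are unknown in practice, and this guarantee says nothing about the value of the variables left behind. Later work on high-order interactions among independent features characterizes the number of queries needed to find them [3]. In genetics, the maximal strength of models without low-order effects has been explored numerically for a few loci [4, 5].

In this work, we ask *how much accuracy can be lost by keeping only the variables that the trees are able to find*. For fair coins, the parity of $q+1$ features shows that everything can be lost as soon as $r>q$. This example needs perfectly balanced features, and it is misleading for unbalanced ones. Suppose that the $i$-th relevant feature is non-zero with probability $\delta_i\le1/2$, and let
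$$\lambda=\sum_{i\le r}\delta_i,\qquad q^*=\sum_{i\le r}\delta_i(3-2\delta_i).$$
For independent features and large $\lambda$, we show in Section 4 that (1) slightly above $q^*$, the selected variables are almost as accurate as the whole input, for every output, (2) slightly below $q^*$, some almost perfectly predictable output is independent of every $q$ features, and (3) the worst-case loss between these regimes is a Gaussian tail. For fair coins $q^*=r$, while for sparse features $q^*\approx3\lambda$. We also derive two consequences for Boolean functions and limited independence. To our knowledge, the threshold $q^*$ is new in all three settings. Sections 2 and 3 set up the problem, and the proofs are in the appendices.

## 2 Feature relevance and random subspaces

### 2.1 Relevance and degree

Let $V=\{X_1,\dots,X_p\}$ be the inputs and $Y$ the output, all taking finitely many values. A variable $X$ is **relevant** if $X\not\perp Y\mid B$ for some $B\subseteq V\setminus\{X\}$, and **strongly relevant** if this holds for $B=V\setminus\{X\}$ [6]. Its **degree** $\deg(X)$ is the smallest size of such a set $B$ [2]. We write
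$$F_q=\{X\in V: X\text{ is relevant and }\deg(X)<q\}.$$

We make the following assumptions.

- The inputs are independent, and each of their values has positive probability.
- The output depends on $V$ only through $X_1,\dots,X_r$. The case $r=p$ is allowed.
- Each of these $r$ inputs has a **dominant value**, labelled $0$, with $\delta_i=P(X_i\ne0)\in(0,1/2]$.

The last assumption holds for all binary features, and Section 4.3 explains how to remove it. From now on, $x$ denotes a value of $(X_1,\dots,X_r)$, $\mu(x)$ its probability, and $k(x)$ its number of non-zero entries.

### 2.2 Variables found by the trees

The sequential random subspace (SRS) algorithm [2] repeatedly grows a tree on $q\le p$ features. Up to $\lfloor\alpha q\rfloor$ of them are drawn among the variables already selected, and the others are drawn at random. A variable is selected when it receives a positive impurity importance. Taking $\alpha=0$ gives the plain random subspace (RS) method. As in [2, 7], samples are infinite and trees are fully developed, with multiway splits, $K$ candidate variables per node and random tie-breaking. Let $F^{K,\alpha}_{q,\infty}$ be the set selected by an infinite ensemble.

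**Proposition 1.** *For all $K$ and $\alpha$, almost surely $F_{q-\lfloor\alpha q\rfloor}\subseteq F^{K,\alpha}_{q,\infty}\subseteq F_q$. In particular, RS selects exactly $F_q$.* (Proof in Appendix A)

This is essentially the form that Propositions 4 and 5 of [2] take for independent inputs. It reduces our question to the study of $F_q$.

## 3 The cost of undetected variables

Let $R(F)=1-E\max_yP(Y=y\mid F)$ be the Bayes error of a set $F$ of variables.

**Definition 1.** The **loss** of an output is $R(F_q)-R(V)$. The **worst-case loss** $\Delta(q)$ is its supremum over all binary outputs depending on $X_1,\dots,X_r$. The **local loss** $d(x)$ is the total variation distance between the law of $Y$ given $x$ and its law given only the entries of $x$ in $F_q$.

For any number of classes, the loss is at most $E\,d(X)$.

Following [8], we call a real function $f(x)$ **$q$-resilient** if $E[f\mid X_S]=0$ whenever $|S|\le q$. Equivalently, $f$ is orthogonal to every function of at most $q$ inputs.

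**Proposition 2.** *For every set $D$ of output values, the residual $f=P(Y\in D\mid V)-P(Y\in D\mid F_q)$ is $q$-resilient and satisfies $|f|\le1$.* (Proof in Appendix A)

**Example 1.** Take binary inputs, $q=r-1$ and $t_i=\delta_i/(1-\delta_i)$. The resilient functions are the multiples of $(-1)^{k(x)}\prod_{i:x_i=0}t_i$, so the loss is at most $\prod_i2\delta_i$. The cliques of [2], in which every variable has degree $r-1$, are therefore exponentially weak when the inputs are biased.

For general $q$, the standard bound by total influence [9] gives $Ef^2\le4\sum_i\delta_i(1-\delta_i)/(q+1)$. This makes the loss of a binary output vanish when $q/\lambda\to\infty$. The Fourier weight of the parity is concentrated near level $4\sum_i\delta_i(1-\delta_i)$, so approximation in $L^2$ cannot work below that level. In the other direction, one can extract a fair coin from $X_i$ with probability $2\delta_i$ and take the parity of the extracted coins, which suggests a threshold at $2\lambda$. The true threshold lies between these two values and comes from the following quantity.

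**Definition 2.** The **weight** of a configuration is
$$W(x)=k(x)+\sum_{i:\,x_i=0}2\delta_i .$$

We will see that $W(x)$ is the memory needed to be accurate at $x$. Its mean is $q^*$ and its variance is
$$\sigma^2=\sum_{i\le r}\delta_i(1-\delta_i)(1-2\delta_i)^2 .$$
We also set
$$v_i=\delta_i(1-\delta_i)(1-2\delta_i),\qquad v=\sum_{i\le r}v_i,\qquad \tau=\max(1,v^{1/3}).$$
Note that $\sigma^2\le v\le\lambda$ and $2\lambda\le q^*\le3\lambda$.

## 4 Theoretical analysis

We first show that nothing can be hidden at configurations of weight below $q$. We then hide an output at all configurations of weight above $q$. Both results hold up to a margin of order $\tau$, and averaging them gives the worst-case loss. The letter $C$ denotes absolute constants.

### 4.1 Sufficient memory

**Theorem 1.** *Let $f$ be $q$-resilient with $|f|\le1$. For every $x$ and every $s\in(0,1]$,*
$$|f(x)|\le\exp\!\big(-s\,(q-W(x))+vs^3/2\big).$$
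*In particular, $|f(x)|\le2e^{-(q-W(x))/\tau}$. The same bounds hold for the local loss $d(x)$ of every output.* (Proof in Appendix B)

**Corollary 1.** *If $q\ge q^*+u$ with $u>0$, then for every output, with any number of classes,*
$$R(F_q)-R(V)\le\exp\!\Big(-\frac{u^2}{6\lambda+2u}\Big).$$
(Proof in Appendix B)

A loss of at most $\varepsilon$ is thus guaranteed for RS as soon as
$$q\ge q^*+\sqrt{6\lambda\ln(1/\varepsilon)}+2\ln(1/\varepsilon).$$
By Proposition 1, the same holds for SRS with $q-\lfloor\alpha q\rfloor$ in place of $q$. Taking $r=p$ gives a condition that involves only the marginal frequencies of the inputs. Table 1 evaluates the formula.

*Table 1: Memory sufficient for a loss of at most 1% when all $\delta_i$ equal $\delta$. The distribution-free condition of [2], which ensures zero loss, is $q\ge r$.*

| $r$ | $\delta$ | $q^*$ | Sufficient $q$ |
|---|---|---|---|
| $10^3$ | $0.25$ | 625 | 718 |
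| $10^3$ | $0.1$ | 280 | 342 |
| $10^4$ | $0.01$ | 298 | 360 |
| $10^6$ | $10^{-4}$ | $\approx300$ | 362 |

### 4.2 Necessary memory

**Theorem 2.** *For every $q$ and every $L>0$, there is a $q$-resilient function $g$ with $|g|\le1$ such that, for all $x$,*
$$(-1)^{k(x)}g(x)\ \ge\ \mathbf 1\{W(x)\ge q+L\}-C(\tau/L)^3 .$$
(Proof in Appendix C)

Let $Y\in\{-1,1\}$ satisfy $E[Y\mid V]=g$. This output is a fair coin that is exactly independent of every set of $q$ inputs. Hence $F_q=\emptyset$, and SRS selects nothing for any $K$ and $\alpha$. No procedure that only inspects the joint law of $Y$ with $q$ inputs at a time can distinguish it from pure noise. Yet, when $L\gg\tau$, it almost always equals the parity of $k(x)$ on configurations of weight at least $q+L$. Its loss is $E|g|/2$.

### 4.3 The transition

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.**

*(a) Along any sequence of input distributions with $\lambda\to\infty$,*
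$$\Delta(q)\to\tfrac12\ \text{ if }\ \frac{q-q^*}{\sqrt\lambda}\to-\infty,\qquad \Delta(q)\to0\ \text{ if }\ \frac{q-q^*}{\sqrt\lambda}\to+\infty .$$

*(b) Whenever $\sigma>0$, for every $q$,*
$$\Big|\Delta(q)-\frac12\,\Phi\Big(\frac{q^*-q}{\sigma}\Big)\Big|\le C\Big(\frac\tau\sigma\Big)^{3/4}.$$
(Proof in Appendix D)

If the $\delta_i$ stay bounded away from $1/2$, the error in (b) is $O(\lambda^{-1/8})$. They may otherwise be arbitrary, and in particular they may tend to zero.

**Features without a dominant value.** If every value of $X_i$ has probability below $1/2$, set $\delta_i=1/2$ and count $X_i$ as always non-zero. Theorem 1 and Corollary 1 then hold unchanged. In the first case of Theorem 3(a), we obtain $\liminf\Delta(q)\ge1/\pi$ (Appendix E). The location of the threshold is thus $q^*$ for all independent finite-valued features.

**Dependent features.** Independence cannot simply be dropped.

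**Example 2.** Let $X_i=ZU_i$ for $i\le r$, where the $U_i$ are fair bits and $Z$ is an independent bit with mean $2\delta$. Let $Y$ be the parity of the $U_i$ if $Z=1$, and a fresh fair bit otherwise. Each input has mean $\delta$, and $Y$ is independent of any $r-1$ of them. The parity of the inputs has error $1/2-\delta$, so the loss is at least $\delta$ for all $q<r$.

### 4.4 Consequences on the biased cube

In this section, the inputs are binary.

**Polynomial approximation.** Dachman-Soled et al. [8] showed that $L^1$ approximation by low-degree polynomials is dual to approximate resilience, and that it characterizes agnostic learning with statistical queries. Our bounds identify the hardest case under a biased measure. Let $A_q(f)=\min E|f-P|$, where $P$ ranges over real polynomials of degree at most $q$.

**Corollary 2.** *If $\sigma>0$, then $\max_{f:\{0,1\}^r\to\{-1,1\}}A_q(f)$ and $A_q(\mathrm{parity})$ are both within $C(\tau/\sigma)^{3/4}$ of $\Phi((q^*-q)/\sigma)$.* (Proof in Appendix D)

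For a fixed common bias $\delta<1/2$, every Boolean function is therefore approximable in $L^1$ with degree $(3\delta-2\delta^2+o(1))r$, and this is optimal. In $L^2$, the parity needs degree $(4\delta-4\delta^2+o(1))r$.

**Limited independence.** A law $\nu$ on $\{0,1\}^r$ is **$q$-wise independent** if it agrees with $\mu$ on every set of at most $q$ coordinates. When $F_q=\emptyset$, the law of the inputs within each class has this property. The extremal probability of the most likely configuration under such laws is studied in [10, 11, 12]. For a common bias $\delta$, Benjamini, Gurel-Gurevich and Peled [10, Theorem 27] show that it stays positive once $q$ exceeds about $2\delta r$. For suitable $\delta$, they also show that it can vanish when $q$ is of order $\delta r/\log(1/\delta)$. The next theorem gives the threshold for the whole distribution.

**Theorem 4.** *Let $\lambda\to\infty$. If $q\ge q^*+5\sqrt{\lambda\ln\lambda}$, then $d_{TV}(\nu,\mu)\to0$ uniformly over all $q$-wise independent laws $\nu$. If $(q-q^*)/\sqrt\lambda\to-\infty$, then some $q$-wise independent law satisfies $d_{TV}(\nu,\mu)\to1/2$.* (Proof in Appendix F)

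Above the threshold, an empty selection thus certifies that the inputs have nearly the same law in every class, however rare the class is.

## 5 Conclusions and future work

For independent features, the memory that random subspace methods need in order to be accurate is $\sum_i\delta_i(3-2\delta_i)$. This can be far smaller than the number of relevant variables. Above this level, variables of high degree may exist and go undetected, but together they have almost no predictive value. Below it, they can carry the whole signal.

These results concern infinite samples and infinite ensembles. The dependence visible in a subspace can be exponentially weak, and we give no bound on the sample size or on the number of trees. It would be useful to know how the threshold moves when weak dependences are treated as undetectable. Example 2 also leaves open which forms of dependence between the inputs preserve a threshold of order $\lambda$.

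## Supplementary material

Throughout, $t_i=\delta_i/(1-\delta_i)\in(0,1]$. We use the identities
$$\frac{1-t_i}{1+t_i}=1-2\delta_i,\qquad \frac{4t_i}{(1+t_i)^2}=4\delta_i(1-\delta_i).$$

### A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* A positive impurity decrease for $X$ implies $X\not\perp Y\mid B$, where $B$ is the set of variables tested above the node. Since $|B|<q$, every selected variable lies in $F_q$.

Conversely, suppose that $X\not\perp Y\mid B$ with $|B|<q-\lfloor\alpha q\rfloor$. Then $X$ is strongly relevant within every subspace $Q\supseteq B\cup\{X\}$. Indeed, $X$ is independent of $Q\setminus\{X\}$. If it were also independent of $Y$ given $Q\setminus\{X\}$, it would be independent of $(Y,Q\setminus\{X\})$, and hence of $Y$ given $B$.

Theorem 2 of [2], applied with $Q$ as the full set of inputs, states that for every $K$ a tree grown on $Q$ gives positive importance to each strongly relevant variable with positive probability. At each iteration, at least $q-\lfloor\alpha q\rfloor$ features are drawn at random, so $Q\supseteq B\cup\{X\}$ has positive probability. The algorithm has finitely many states, so the chance of selecting $X$ is bounded below at every iteration. Hence $X$ is almost surely selected. ∎

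*Proof of Proposition 2.* The bound $|f|\le1$ is clear. Let $\eta=P(Y\in D\mid V)$, and let $S\subseteq V$ with $|S|\le q$. Each $X\in S\setminus F_q$ satisfies $X\perp Y\mid S\setminus\{X\}$. All configurations have positive probability, so $E[\eta\mid S]$ does not depend on the value of any such $X$. Therefore
$$E[\eta\mid S]=E[\eta\mid S\cap F_q]=E\big[E[\eta\mid F_q]\ \big|\ S\big],$$
where the last equality uses the independence of the inputs. ∎

### B Proofs of Theorem 1 and Corollary 1

We turn resilience into a zero of high order of an analytic function and apply the maximum principle. This strategy is classical for polynomials with bounded coefficients [13]. The constant in the threshold comes from the choice of the functions $\psi_i$ below.

*Proof of Theorem 1.* Fix $x$. Let $I$ be the set of its non-zero coordinates, $J$ the set of its zero coordinates, and $k=|I|$. If $k>q$, then $W(x)>q$ and the bound is trivial. Assume $k\le q$.

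**Step 1: one coordinate.** Put $a=e^{-s}$. For $i\in J$, define
$$\kappa_i=\frac{1+t_i/a}{1+t_ia},\qquad c_i=\frac{(1-a^2\kappa_i)^2}{a}.$$
We have
$$1-a^2\kappa_i=\frac{1-a^2}{1+t_ia},\qquad \kappa_i-1=\frac{t_i(1-a^2)}{a(1+t_ia)},$$
so $t_ic_i=(\kappa_i-1)(1-a^2\kappa_i)$. Expanding the squares then gives
$$|1-a\kappa_i\xi|^2+t_ic_i=\kappa_i|1-a\xi|^2\qquad\text{for }|\xi|=1.\tag{1}$$
For a value $z$ of $X_i$, let
$$\psi_i(\xi,z)=\frac{(1-a\kappa_i\xi)^2}{(1-a\xi)^2}\ \text{ if }z=0,\qquad \psi_i(\xi,z)=\frac{c_i\,\xi}{(1-a\xi)^2}\ \text{ if }z\ne0 .$$
These functions are holomorphic for $|\xi|<1/a$ and have three properties:

1. $\psi_i(0,z)=\mathbf 1\{z=0\}$.
2. $\psi_i(a,z)$ does not depend on $z$, by the choice of $c_i$.
3. $E|\psi_i(\xi,X_i)|=(1-\delta_i)\kappa_i$ for $|\xi|=1$, by (1).

**Step 2: the maximum principle.** Consider
$$H(\xi)=E\Big[f(X)\,\mathbf 1\{X_I=x_I\}\prod_{i\in J}\psi_i(\xi,X_i)\Big].$$
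Property 1 gives $H(0)=\mu(x)f(x)$. Property 3, independence and $|f|\le1$ give
$$|H(\xi)|\le\mu(x)\prod_{i\in J}\kappa_i\qquad\text{for }|\xi|=1.$$

By property 2, we can write $\psi_i(\xi,z)=\psi_i(a,0)+(\xi-a)\rho_i(\xi,z)$ with $\rho_i$ holomorphic in $\xi$. Expand the product over $J$. A term with at most $q-k$ factors $\rho_i$ pairs $f$ with a function of at most $q$ inputs, so its expectation is zero. Every other term is divisible by $(\xi-a)^m$, where $m=q+1-k$.

Thus $H(\xi)\big(\frac{1-a\xi}{\xi-a}\big)^m$ is holomorphic on the closed unit disc, and it has the same modulus as $H$ on the circle. The maximum principle at $\xi=0$ yields
$$|f(x)|\le e^{-s(q+1-k)}\prod_{i\in J}\frac{1+t_ie^{s}}{1+t_ie^{-s}}.\tag{2}$$

**Step 3: estimating the product.** As a function of $s$, $\ln\kappa_i$ vanishes at $0$ and has derivative
$$1-\frac{1-t_i^2}{1+2t_i\cosh s+t_i^2}=1-\frac{1-2\delta_i}{1+4\delta_i(1-\delta_i)\sinh^2(s/2)}\le2\delta_i+4v_i\sinh^2(s/2).$$
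On $[0,1]$ we have $4\sinh^2(s/2)\le\frac32s^2$, so $\ln\kappa_i\le2\delta_is+v_is^3/2$. Substituting in (2) proves the first bound. The second follows by taking $s=1/\tau$, since $e^{1/2}<2$.

Finally, $d(x)$ is the maximum over $D$ of the residuals of Proposition 2, evaluated at $x$. Each of them obeys these bounds. ∎

*Proof of Corollary 1.* The variable $W-q^*$ is a sum of independent centred terms bounded by $1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{s(W-q^*)}\le e^{\sigma^2s^2}$ for $s\le1$. Theorem 1 and $\sigma^2\le v\le\lambda$ give
$$E\,d(X)\le\exp\big(-su+\tfrac32\lambda s^2\big).$$
With $s=u/(3\lambda+u)$, we have $\frac32\lambda s\le u/2$, so the exponent is at most $-su/2=-u^2/(6\lambda+2u)$. ∎

### C Proof of Theorem 2

We take a smoothed partial sum of the Taylor coefficients of a Blaschke product. For powers of a single Blaschke factor, these coefficients are studied in detail in [14]. We only need an elementary estimate of the phase.

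*Proof.* If $q\ge r$, take $g=0$, since $W\le r$. Assume $q<r$.

**Step 1: a family of resilient functions.** Let
$$\beta_i(\xi)=\frac{\xi+t_i}{1+t_i\xi},$$
with $\beta_i\equiv1$ when $t_i=1$. Each $\beta_i$ is holomorphic on a neighbourhood of the closed unit disc and has modulus $1$ on the circle. Write
$$\beta_x(\xi)=\prod_{i:\,x_i=0}\beta_i(\xi)=\sum_{j\ge0}b_j(x)\,\xi^j .$$
The coefficients $b_j(x)$ are real and absolutely summable.

We have $(-1)^{k(x)}\beta_x(\xi)=\prod_{i\le r}\varphi_i(\xi,x_i)$, where $\varphi_i(\xi,0)=\beta_i(\xi)$ and $\varphi_i(\xi,z)=-1$ for $z\ne0$. Moreover,
$$E\varphi_i(0,X_i)=(1-\delta_i)t_i-\delta_i=0 .$$
Conditioning the product on at most $q$ inputs averages out at least $r-q$ factors, and each averaged factor vanishes at $\xi=0$. The conditional expectation is therefore divisible by $\xi^{r-q}$. It follows that
$$x\mapsto(-1)^{k(x)}b_j(x)\ \text{ is }q\text{-resilient for every }j<r-q.\tag{3}$$

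**Step 2: the phase is almost linear.** For $|\theta|\le1$, write $\beta_i(e^{\mathrm i\theta})=e^{\mathrm i\gamma_i(\theta)}$ with $\gamma_i$ smooth and $\gamma_i(0)=0$. Then
$$\gamma_i'(\theta)=\frac{1-t_i^2}{|1+t_ie^{\mathrm i\theta}|^2}=\frac{1-2\delta_i}{1-4\delta_i(1-\delta_i)\sin^2(\theta/2)}.$$
Since $4\delta_i(1-\delta_i)\sin^2(\theta/2)\le\delta_i(1-\delta_i)\theta^2\le1/4$, we get
$$0\le\gamma_i'(\theta)-(1-2\delta_i)\le\tfrac43v_i\theta^2 .$$
Hence $|\gamma_i(\theta)-(1-2\delta_i)\theta|\le v_i|\theta|^3$. Summing over the zero coordinates of $x$, and using $\sum_{i:x_i=0}(1-2\delta_i)=r-W(x)$, we obtain
$$\big|\beta_x(e^{\mathrm i\theta})-e^{\mathrm i(r-W(x))\theta}\big|\le2\tau^3|\theta|^3.\tag{4}$$
This also holds for $|\theta|>1$, because the left side is at most $2$ and $\tau\ge1$.

**Step 3: a smooth cutoff.** Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
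$$h(y)=\chi\Big(\frac{r-q-y}{L}\Big)-\chi\Big(\frac{-y}{L}\Big),\qquad f(x)=(-1)^{k(x)}\sum_{j\ge0}h(j)\,b_j(x).$$
The function $h$ is smooth and supported in $[-L,r-q]$, with $h(r-q)=0$. By (3), $f$ is $q$-resilient.

Write $h(y)=\int_{\mathbb R}\hat h(\theta)e^{\mathrm i\theta y}\,d\theta$. The third derivative $h'''$ is a difference of two rescaled translates of $\chi'''$, so
$$\int|\theta|^3|\hat h(\theta)|\,d\theta=\|\widehat{h'''}\|_1\le2L^{-3}\|\widehat{\chi'''}\|_1 .$$
Absolute convergence gives
$$(-1)^{k(x)}f(x)=\int\hat h(\theta)\,\beta_x(e^{\mathrm i\theta})\,d\theta .$$
Since $W(x)\le r$, we have $h(r-W(x))=\chi((W(x)-q)/L)$. Therefore (4) implies, for all $x$,
$$\Big|(-1)^{k(x)}f(x)-\chi\Big(\frac{W(x)-q}{L}\Big)\Big|\le\varepsilon,\qquad\text{where }\varepsilon=4\|\widehat{\chi'''}\|_1\,(\tau/L)^3 .$$
The function $g=f/(1+\varepsilon)$ is $q$-resilient and bounded by $1$. It satisfies $(-1)^{k(x)}g(x)\ge\mathbf 1\{W(x)\ge q+L\}-2\varepsilon$. ∎

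### D Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* For a binary output, the difference $\max_yP(Y=y\mid V)-\max_yP(Y=y\mid F_q)$ is at most $1/2$ and at most $d(X)$. Theorem 1 and the output of Section 4.2 thus give, for every $L>0$,
$$\tfrac12P(W\ge q+L)-C(\tau/L)^3\ \le\ \Delta(q)\ \le\ \tfrac12P(W\ge q-L)+2e^{-L/\tau}.\tag{5}$$

For (a), take $L=\sqrt\lambda$. Then $\tau/L\to0$, and Chebyshev's inequality with $\sigma^2\le\lambda$ gives both limits.

For (b), we may assume $\sigma\ge\tau$, since the claim is otherwise trivial. Put $\epsilon=(\tau/\sigma)^{3/4}$ and $L=\epsilon\sigma$. Then
$$(\tau/L)^3=\epsilon,\qquad e^{-L/\tau}\le6\epsilon,\qquad 1/\sigma\le\epsilon .$$
The centred summands of $W$ are bounded by $1$, so the Berry–Esseen theorem approximates the distribution function of $(W-q^*)/\sigma$ by $\Phi$ within $C/\sigma$. Since $L/\sigma=\epsilon$, this gives
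$$P(W\ge q\pm L)=\Phi\big((q^*-q)/\sigma\big)+O(\epsilon).\tag{6}$$
Substituting (6) in (5) proves (b). ∎

*Proof of Corollary 2.* Linear programming duality, as used in [8], gives
$$A_q(f)=\max\{E[fg]:\ g\text{ is }q\text{-resilient and }|g|\le1\}.$$
For every Boolean $f$, Theorem 1 then yields $A_q(f)\le P(W\ge q-L)+2e^{-L/\tau}$. Theorem 2 yields $A_q(\mathrm{parity})\ge P(W\ge q+L)-C(\tau/L)^3$. Choose $L$ as in the previous proof and apply (6). ∎

### E Features without a dominant value

A feature without a dominant value contributes $1$ to $W(x)$ for every $x$, which agrees with the formulas for $q^*$, $\sigma^2$ and $v$ at $\delta_i=1/2$. In Appendix B, we always place it in $I$, and the proofs are unchanged.

For the lower bound, the probabilities of its values are all below half of their sum, so they are the side lengths of a closed planar polygon. Hence there is a complex function $\omega_i$ with $|\omega_i|=1$ and $E\omega_i(X_i)=0$. In Appendix C, take $\varphi_i(\xi,z)=\omega_i(z)$ for these features. This replaces the sign $(-1)^{k(x)}$ by a complex factor of modulus $1$. The same proof gives a complex function $g$, with $q$-resilient real and imaginary parts, such that
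$$|g|\le1,\qquad |g(x)|\ge\mathbf 1\{W(x)\ge q+L\}-C(\tau/L)^3 .$$
The average of $E|\mathrm{Re}(e^{\mathrm i\phi}g)|$ over $\phi\in[0,2\pi]$ is $\frac2\pi E|g|$. For some $\phi$, the output with $E[Y\mid V]=\mathrm{Re}(e^{\mathrm i\phi}g)$ therefore has loss at least $E|g|/\pi$. With $L=\sqrt\lambda$, this tends to $1/\pi$ in the first case of Theorem 3(a). ∎

### F Proof of Theorem 4

For the second statement, take $g$ from Theorem 2 with $L=\sqrt\lambda$. The law $\nu=(1+g)\mu$ is $q$-wise independent, and $d_{TV}(\nu,\mu)=E|g|/2\to1/2$.

For the first statement, the density of $\nu$ can be very large, so Theorem 1 does not suffice. We use Selberg's lower bound sieve [15] instead. All probabilities and expectations below are under $\mu$.

**Step 1: one configuration.** Fix $x$ with $k=k(x)<q$, and define $I$ and $J$ as in Appendix B. Set
$$m=\Big\lfloor\frac{q-k-1}{2}\Big\rfloor,\qquad N=\sum_{i\in J}X_i,\qquad u_i=\frac{\delta_i-X_i}{1-\delta_i},\qquad G=\sum_{S\subseteq J,\ |S|\le m}\ \prod_{i\in S}u_i .$$
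Each $u_i$ takes the values $t_i$ and $-1$, and has mean $0$ and variance $t_i$. Let $e_j(J)$ be the $j$-th elementary symmetric polynomial in $(t_i)_{i\in J}$, so that $P(N=j)=P(N=0)\,e_j(J)$. By orthogonality, $EG^2$ equals the value of $G$ on $\{N=0\}$, namely
$$M=\sum_{j\le m}e_j(J).$$

On $\{X_i=1\}$, we have $u_i=-1$, and $G$ reduces to the sum over the sets $S\subseteq J\setminus\{i\}$ of size exactly $m$. Hence
$$E[NG^2]=\sum_{i\in J}\delta_i\,e_m(J\setminus\{i\})\le(m+1)\,e_{m+1}(J).$$

The polynomial $\mathbf 1\{X_I=x_I\}(1-N)G^2/M^2$ has degree at most $k+1+2m\le q$, and it lies below the indicator of $x$. Its expectations under $\nu$ and $\mu$ agree, so
$$\frac{\nu(x)}{\mu(x)}\ge\frac{P(N\le m)-(m+1)P(N=m+1)}{P(N\le m)^2}.$$
The numerator is at least $1-2E[N\mathbf 1\{N>m\}]$ and the denominator is at most $1$. Since also $\nu(x)\ge0$, we conclude that
$$\big(\mu(x)-\nu(x)\big)_+\le\mu(x)\,E\big[2N\,\mathbf 1\{k+2N\ge q\}\big],\tag{7}$$
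where we used that $N>m$ if and only if $k+2N\ge q$.

**Step 2: summing over configurations.** Let $X'$ be an independent copy of $X$, and put
$$U=\sum_{i\le r}\big(X_i+2(1-X_i)X_i'\big).$$
Given $X=x$, the variable $U$ has the law of $k+2N$. Sum (7) over the configurations with $k(x)<q$, and use $(\mu(x)-\nu(x))_+\le\mu(x)$ for the others. This gives
$$d_{TV}(\nu,\mu)\le E\big[U\,\mathbf 1\{U\ge q\}\big].$$

The summands of $U$ are independent and lie in $[0,2]$. We have $EU=q^*$ and $\mathrm{Var}\,U\le5\lambda$, so $EU^2\le(3\lambda+1)^2$. For $q\ge q^*+u$, the Cauchy–Schwarz and Bernstein inequalities yield
$$d_{TV}(\nu,\mu)\le(3\lambda+1)\exp\Big(-\frac{u^2}{20\lambda+3u}\Big).$$
With $u=5\sqrt{\lambda\ln\lambda}$, the right side is $\lambda^{-1/4+o(1)}$, which tends to $0$. ∎
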